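# A SHORT PROOF OF THE NONDEGENERACY THEOREM FOR LOG-DETERMINANT OPTIMIZATION WITH GROUP LASSO REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal point algorithm of Yang, Sun and Toh for covariance selection with group Lasso regularization. Their main theorem says that the primal solution is constraint nondegenerate exactly when all generalized Hessians of the dual subproblem are definite. We prove this theorem without computing the Jacobian of any proximal point mapping. At a nondegenerate solution, the dual variable is locally a Lipschitz function of the primal point it generates, which makes the negative dual gradient strongly monotone. At a degenerate solution, that gradient is constant on segments arbitrarily close to the multiplier. One argument covers the group norms $\ell_1$, $\ell_2$ and $\ell_\infty$.

**Key words.** Log-determinant optimization, group Lasso regularization, constraint nondegeneracy, generalized Jacobian, strong monotonicity

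**AMS subject classifications.** 49J52, 65K05, 90C25, 90C31

## 1. Introduction

When the variables of a Gaussian graphical model come in groups, one expects whole blocks of the inverse covariance matrix to vanish. Given a sample covariance matrix $S$, an estimate with this structure is obtained from

$$\min_{X\succ0,\;y}\ \{\langle S,X\rangle-\log\det X+\varphi(y):\ \mathcal AX=b,\ \mathcal PX-y=0\}. \tag{1.1}$$

Here $\mathcal A:S^n\to\Re^m$ and $\mathcal P:S^n\to\Re^s$ are linear mappings on the space of $n\times n$ symmetric matrices, $y=(y_1;\dots;y_r)$ is divided into blocks, and

$$\varphi(y)=\sum_{\ell=1}^r w_\ell\|y_\ell\|_p,\qquad w_\ell>0,\quad p\in\{1,2,\infty\}.$$

Yang, Sun and Toh [14] solve (1.1) by a proximal point algorithm, applying a generalized Newton method to the dual subproblems. Their Theorem 4.1 states that the Newton matrices at the solution are all positive definite if and only if primal constraint nondegeneracy holds. This theorem is our subject.

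**1.1. Some existing approaches.** The theorem has a predecessor for semidefinite programming, due to Zhao, Sun and Toh [15]. The proof in [14] assembles the Newton matrices from a spectral derivative formula and a three-case formula for the generalized Jacobian of the projection onto a ball. It then examines their null spaces block by block. It is written out for $p=2$, and the proofs for $p=1,\infty$ are omitted.

Explicit Jacobians are also used by Wang and Tang [12] for the sparse group square-root Lasso, and by Deng [2] for a related Newton system, where polyhedral and group penalties are treated separately. A general equivalence between nondegeneracy and nonsingularity is given by Wang and Tang [13], building on [11]. Its hypotheses admit all three norms, but it rests on $C^2$-cone reducibility, coderivatives and a strong second-order sufficient condition.

**1.2. Motivation and contributions.** Positive definiteness of all generalized Jacobians is the same as local strong monotonicity, which can be tested by comparing two points. We do so by subtracting the optimality conditions at those points. This removes the Jacobian formulas and the analysis of their null spaces. The choice of norm enters only once, through an elementary inclusion between subdifferentials.

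The ingredients have precedents.

- The subspace parallel to a subdifferential is basic in the work of Lemaréchal, Oustry and Sagastizábal [5]. Lewis and Wright [6], among others, use it to express nondegeneracy.
- Lipschitz estimates for multipliers under nondegeneracy are standard in sensitivity analysis, see e.g. [8].
- Hou, Tang, Toh and Wang [4] study dual gradients of the form (3.3) through strong monotonicity. They derive strong convexity of the dual from nondegeneracy for projections onto smooth manifolds.
- For regularized least squares, Nghia [9] and Cui, Hoheisel, Nghia and Sun [1] show that local uniqueness of solutions already implies Lipschitz stability. Our passage to a nearby relative interior point is the device used for necessity in [1].

Our contribution is to combine these ideas into a short, self-contained proof of the theorem of [14].

**1.3. Notation.** Product spaces carry the natural Euclidean structure, with the trace inner product on $S^n$. We write $\mathcal T_C(v)$ for the tangent cone of a convex set $C$ at $v$, $\operatorname{ri}C$ for its relative interior, and $\operatorname{lin}K=K\cap(-K)$ for a convex cone $K$. A matrix $J$ is positive definite if $\langle d,Jd\rangle>0$ for all $d\ne0$. The parameter $\beta>0$ is arbitrary and fixed.

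**1.4. Organization.** Section 2 collects the background. Section 3 states and rewrites the two conditions to be compared. The theorem is proved in Section 4, and Section 5 comments on its scope.

## 2. Proximal point mappings and strong monotonicity

For a closed proper convex function $\vartheta$, let $\pi^\beta_\vartheta(z)$ be the unique minimizer of $\vartheta(\cdot)+\|\cdot-z\|^2/(2\beta)$. Thus

$$y=\pi_\vartheta^\beta(z)\iff (z-y)/\beta\in\partial\vartheta(y). \tag{2.1}$$

If $\vartheta$ is finite everywhere, the tangent cone to its epigraph is the epigraph of its directional derivative [3, Chapter VI]:

$$\mathcal T_{\operatorname{epi}\vartheta}(y,\vartheta(y))=\{(v,\alpha):\langle u,v\rangle\le\alpha\ \text{ for all }u\in\partial\vartheta(y)\}. \tag{2.2}$$

We also use the monotonicity of $\partial\vartheta$, the subdifferential rules for finite sums and maxima, and the density of $\operatorname{ri}C$ in a convex set $C$; see [3, 10].

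For a Lipschitz mapping $F:\Re^q\to\Re^q$, the generalized Jacobian $\partial F(\bar\xi)$ is the convex hull of all limits of $F'(\xi^k)$, where $\xi^k\to\bar\xi$ through points of differentiability. We call $F$ *strongly monotone near* $\bar\xi$ if there are $\mu>0$ and an open ball $U$ centered at $\bar\xi$ such that

$$\langle F(\xi)-F(\xi'),\xi-\xi'\rangle\ge\mu\|\xi-\xi'\|^2\qquad\forall\,\xi,\xi'\in U. \tag{2.3}$$

Criteria of the following kind are well known, see e.g. [7]. We include the proof.

**PROPOSITION 2.1.** *A Lipschitz mapping $F$ is strongly monotone near $\bar\xi$ if and only if every member of $\partial F(\bar\xi)$ is positive definite.*

*Proof.* Inequality (2.3) implies

$$\langle d,F'(\xi)d\rangle\ge\mu\|d\|^2\quad\text{for all } d \text{ and all }\xi\in U\text{ at which }F'(\xi)\text{ exists}, \tag{2.4}$$

and this bound passes to limits and convex combinations.

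Conversely, positive definiteness gives (2.4) for some $\mu$ and $U$. Otherwise there are $\xi^k\to\bar\xi$ and unit vectors $d^k$ with $\langle d^k,F'(\xi^k)d^k\rangle<1/k$, and a cluster point of the bounded sequence $(F'(\xi^k),d^k)$ yields a contradiction. Now let $\xi,\xi+d\in U$. By the theorems of Rademacher and Fubini, for almost every $\zeta$ near $\xi$ the derivative $F'(\zeta+td)$ exists for almost every $t\in[0,1]$. Integrating (2.4) gives $\langle F(\zeta+d)-F(\zeta),d\rangle\ge\mu\|d\|^2$. Letting $\zeta\to\xi$ proves (2.3). □

## 3. The problem reformulation

Let $\bar x=(\bar X,\bar y)$ solve (1.1), and let $\bar\xi=(\bar\lambda,\bar\eta)$ be a corresponding multiplier, so that

$$\mathcal A^*\bar\lambda+\mathcal P^*\bar\eta=S-\bar X^{-1},\qquad -\bar\eta\in D:=\partial\varphi(\bar y). \tag{3.1}$$

For $x=(X,y)$, let $f(x)$ be the objective of (1.1), taken as $+\infty$ unless $X\succ0$. Put

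$$\mathcal Bx:=(\mathcal AX,\ \mathcal PX-y),\qquad\text{so that}\qquad \mathcal B^*(\lambda,\eta)=(\mathcal A^*\lambda+\mathcal P^*\eta,\ -\eta).$$

**3.1. The dual gradient.** Let $\phi_\beta^+(W)=\frac12\big(W+(W^2+4\beta I)^{1/2}\big)$. A dual point $\xi=(\lambda,\eta)$ generates the primal point

$$x(\xi):=\Big(\phi_\beta^+\big(\bar X+\beta(\mathcal A^*\lambda+\mathcal P^*\eta-S)\big),\ \pi_\varphi^\beta(\bar y-\beta\eta)\Big). \tag{3.2}$$

The negative gradient of the dual subproblem, defined in [14, (4.1)], is

$$F(\xi):=\mathcal Bx(\xi)-(b,0). \tag{3.3}$$

The matrix $Y=\phi^+_\beta(W)$ is positive definite and satisfies $Y-\beta Y^{-1}=W$, as one checks on eigenvalues. Together with (2.1), this gives

$$\mathcal B^*\xi-(x(\xi)-\bar x)/\beta\in\partial f(x(\xi)), \tag{3.4}$$

that is, $x(\xi)=\pi_f^\beta(\bar x+\beta\mathcal B^*\xi)$. Since (3.1) says that $\mathcal B^*\bar\xi\in\partial f(\bar x)$, we have $x(\bar\xi)=\bar x$.

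For two points $\xi,\xi'$, write $\Delta\xi=\xi-\xi'$, $\Delta x=x(\xi)-x(\xi')$ and $\Delta F=F(\xi)-F(\xi')$. By (3.4) and the monotonicity of $\partial f$,

$$\langle\Delta F,\Delta\xi\rangle=\langle\Delta x,\mathcal B^*\Delta\xi\rangle\ge\|\Delta x\|^2/\beta. \tag{3.5}$$

In particular, $x(\cdot)$ and $F$ are Lipschitz by the Cauchy–Schwarz inequality.

**3.2. Constraint nondegeneracy.** The nondegeneracy condition [14, (4.5) and (4.8)] is

$$\mathcal B(S^n\times\mathcal V)=\Re^m\times\Re^s,\qquad \mathcal V:=\{v:(v,\alpha)\in\operatorname{lin}\mathcal T_{\operatorname{epi}\varphi}(\bar y,\varphi(\bar y))\text{ for some }\alpha\}. \tag{3.6}$$

By (2.2), $v\in\mathcal V$ exactly when $\langle\cdot,v\rangle$ is constant on $D$. Hence $\mathcal V^\perp=\operatorname{span}(D-D)$. Taking orthogonal complements, we see that (3.6) is equivalent to

$$\mathcal B^*d\in\mathcal N\ \Longrightarrow\ d=0,\qquad\text{where }\ \mathcal N:=\{0\}\times\operatorname{span}(D-D). \tag{3.7}$$

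## 4. Constraint nondegeneracy and positive definiteness

**THEOREM 4.1.** *Let $p\in\{1,2,\infty\}$. Every member of $\partial F(\bar\lambda,\bar\eta)$ is positive definite if and only if the constraint nondegeneracy condition (3.6) holds.*

*Proof.* By Proposition 2.1, it suffices to show that (3.7) holds if and only if $F$ is strongly monotone near $\bar\xi$.

Assume (3.7). Write $f(x)=g(x)+h(y)$, where $h$ collects the terms $w_\ell\|y_\ell\|_p$ for which $\bar y_\ell=0$ or $p\in\{1,\infty\}$. The remaining part $g$ is smooth near $\bar x$, so $\nabla g$ has a Lipschitz constant $\kappa$ there. Moreover,

$$\partial h(y)\subseteq\partial h(\bar y)\qquad\text{for all } y \text{ near }\bar y. \tag{4.1}$$

This holds term by term. Every subgradient of a norm is also a subgradient at the origin. For a maximum of finitely many linear functions, those inactive at $\bar y$ stay inactive nearby.

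Since $\partial h(\bar y)$ is a translate of $D$, (4.1) gives

$$\partial f(x)-\partial f(x')\subseteq\nabla g(x)-\nabla g(x')+\mathcal N\qquad\text{for all } x,x'\text{ near }\bar x.$$

Subtracting the inclusions (3.4) at two points $\xi,\xi'$ near $\bar\xi$, we therefore obtain

$$\operatorname{dist}(\mathcal B^*\Delta\xi,\mathcal N)\le(\kappa+1/\beta)\|\Delta x\|.$$

By (3.7), the seminorm $d\mapsto\operatorname{dist}(\mathcal B^*d,\mathcal N)$ is a norm. Hence $\|\Delta x\|\ge c\|\Delta\xi\|$ for a constant $c>0$, and (3.5) yields

$$\langle\Delta F,\Delta\xi\rangle\ge(c^2/\beta)\|\Delta\xi\|^2.$$

Conversely, assume (2.3) on a ball $U$ centered at $\bar\xi$. Let $d=(d_1,d_2)$ satisfy $\mathcal B^*d\in\mathcal N$, that is,

$$\mathcal A^*d_1+\mathcal P^*d_2=0,\qquad d_2\in\operatorname{span}(D-D).$$

Choose $u\in\operatorname{ri}D$ so close to $-\bar\eta\in D$ that $\xi:=(\bar\lambda,-u)\in U$. For small $t>0$, we have $\xi+td\in U$ and $u-td_2\in D$. In (3.2), the first components of $x(\xi)$ and $x(\xi+td)$ agree because $\mathcal A^*d_1+\mathcal P^*d_2=0$. The second components both equal $\bar y$, because $\pi_\varphi^\beta$ maps all of $\bar y+\beta D$ to $\bar y$ by (2.1). Thus $F(\xi+td)=F(\xi)$, and (2.3) forces $d=0$. This proves (3.7). □

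## 5. Concluding remarks

The proof does not assume surjectivity of $\mathcal A$ or $\mathcal P$, uniqueness of the multiplier, or strict complementarity. It uses the form of $\varphi$ only to split off a part satisfying (4.1). It therefore applies to any finite sum of real-valued convex functions, each of which is $C^2$ near $\bar y$, polyhedral, or a seminorm vanishing at $\bar y$. This includes group norms with $2\le p<\infty$, different norms on different groups, overlapping groups, and the vector $k$-norm mentioned in [14].

Some restriction on $\varphi$ is needed, since the theorem fails for $1<p<2$. Take $n=2$, $S=I$, $\mathcal AX=X_{12}$, $b=0$, $\mathcal PX=(X_{11},X_{12})$ and $\varphi=\|\cdot\|_p$. Then

$$\bar X=\operatorname{diag}(\tfrac12,1),\qquad \bar y=(\tfrac12,0),\qquad\bar\lambda=0,\qquad\bar\eta=(-1,0).$$

Condition (3.7) holds because $D$ is a singleton and $\mathcal B^*$ is injective. Let $d=(1,(0,-1))$, so that $\mathcal B^*d=(0,(0,1))$. For small $t>0$, (2.1) shows that the vector part $y$ of $x(\bar\xi+td)$ satisfies $y_2>0$ and

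$$y_2+\beta\,(y_2/\|y\|_p)^{p-1}=\beta t.$$

Hence $y_2=O(t^{1/(p-1)})=o(t)$, and $\langle F(\bar\xi+td)-F(\bar\xi),td\rangle=ty_2=o(t^2)$. By Proposition 2.1, some member of $\partial F(\bar\xi)$ is not positive definite.
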